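\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Up}{\textnormal{\textsc{Upper}}}
\newcommand{\Lo}{\textnormal{\textsc{Lower}}}

\title{Individual Sensitivity Preprocessing via One Minimal Subset}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cummings and Durfee showed that a greedy recursion turns any real-valued function of a database into one with prescribed individual sensitivities, and they bounded its error on every database. They prove the sensitivity guarantee and the error bound by two separate inductions.

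We give a simpler proof of the full theorem, for the same function and the same algorithm. After a linear term is added, the function is monotone by construction. Both guarantees can then be read off from a minimal subset of the database on which this monotone function has the same value. The 2-approximation guarantee and the two-dimensional version of the theorem follow as short corollaries.
\end{abstract}

\section{Introduction}

A statistic can be released with differential privacy by adding noise proportional to its sensitivity, the most that one person's data can change it \cite{DMNS06}. For many statistics this worst case is far larger than the changes seen on typical data. Smooth sensitivity \cite{NRS07}, Propose-Test-Release \cite{DL09} and Lipschitz extensions \cite{BBDS13,KNRS13} were all developed to exploit this gap.

Cummings and Durfee \cite{CD20} proposed replacing the statistic $f$ by its \emph{Sensitivity-Preprocessing Function} $g$. Each individual $i$ has a sensitivity parameter $\Delta_i$. The values of $g$ on smaller databases confine $g(D)$ to an interval $[\Lo(D),\Up(D)]$, and $g(D)$ is the point of this interval nearest to $f(D)$. Their main theorem says that this rule meets every sensitivity constraint, and it bounds the running time and the error. In this work we derive the sensitivity and error guarantees together, from one extremal choice.

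\subsection{Our Results}

\begin{theorem}[Informal version of Theorem~\ref{thm:main}, due to \cite{CD20}]
For every $f$ and all non-negative $\{\Delta_i\}$, the function $g$ is well defined, has individual sensitivities at most $\{\Delta_i\}$, and can be evaluated at $D$ with one query for each subset of $D$. Its error at $D$ is at most the total amount by which the changes in $f$ exceed the parameters when the entries of $D$ are inserted in the worst order.
\end{theorem}

\subsubsection*{Proof overview}

We write the recursion as $g=\max\{\Lo,\min\{\Up,f\}\}$, so that the lower constraints hold automatically. They say exactly that $G(D)=g(D)+\sum_{i\in D}\Delta_i$ is monotone. Take a minimal $S\subseteq D$ with $G(S)=G(D)$. No lower constraint is tight at $S$, so
\[
g(S)=\min\{\Up(S),f(S)\}.
\]
The first term of this minimum gives the sensitivity guarantee at $D$. The second gives the error bound.

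\subsubsection*{Optimality and the extension to two dimensions}

The argument bounds the error at $D$ by comparing $f(D)$ with the value of $f$ on a single subset. In this form it immediately gives the 2-approximation guarantee of \cite{CD20} (Corollary~\ref{cor:approx}). We also obtain their two-dimensional theorem from the scalar one by a change of coordinates (Corollary~\ref{cor:2d}). Neither corollary is used in the main proof.

\subsection{Related Work}

\subsubsection*{The original proof}

The only earlier proof of the theorem that we know is the one in \cite{CD20}, whose arXiv numbering we use. It is elementary and has two parts. Lemma~3.5 there shows by induction that the interval is non-empty, by comparing the two neighbors that determine its endpoints with a common smaller neighbor. Lemma~3.6 bounds the error by a second induction, which finds a tight constraint and passes the error through it by a chain of inequalities. The 2-approximation takes two further inductions (Lemmas~4.2 and~4.3).

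The choice of $S$ in Lemma~\ref{lem:key} below replaces all four inductions. We do not compare constraints in pairs or carry an error estimate through the recursion. Part (b) of our lemma is essentially the statement of their Lemma~4.3, which they use only for optimality. Our observation is that such a subset can be found before the interval is known to be non-empty, and that the same subset proves it non-empty.

\subsubsection*{Lipschitz extensions and black-box privacy}

Expressions of the form ``value minus distance'' go back to McShane \cite{McS34}, and optimizing over sub-databases is familiar from work on down sensitivity \cite{CZ13,RS15}. Adding a linear term to make a Lipschitz function monotone is also a standard device. Linder, Raskhodnikova, Smith and Steinke \cite{LRSS25} use it, together with maxima over subsets, to build different private mechanisms, and their work is the closest to ours in technique. Other ways to evaluate a black-box function privately appear in \cite{JR13,LLRV25,SS26,AAS26}. Our proofs rely on none of these results.

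\subsection{Organization}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:main} contains the entire proof of the main theorem. Sections~\ref{sec:opt} and~\ref{sec:2d} derive the two corollaries.

\section{Preliminaries}\label{sec:prelim}

A database $D$ is a finite set of entries $x_i$, at most one for each individual $i$. We write $i\in D$ when $i$ has an entry in $D$. The universe $\cD$ of databases may be infinite, and it is closed under taking subsets. We write $D-x_i$ for $D\setminus\{x_i\}$, which is $D$ itself if $x_i\notin D$.

\begin{definition}[Individual sensitivity]
For $f:\cD\to\R^d$, let $\Delta_i(f)$ be the supremum of $\|f(D)-f(D-x_i)\|_1$ over all $D\in\cD$ with $i\in D$.
\end{definition}

Throughout, we fix parameters $\Delta_i\ge0$ and put $w(D)=\sum_{i\in D}\Delta_i$. We use the conventions $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. Arithmetic operations and table look-ups have unit cost.

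\section{Sensitivity-Preprocessing Function}\label{sec:main}

\begin{definition}[{\cite[Definition~3.1]{CD20}}]\label{def:spf}
The \emph{Sensitivity-Preprocessing Function} of $f:\cD\to\R$ is given by $g(\emptyset)=f(\emptyset)$ and
\[
g(D)=\begin{cases}
\Up(D) & \text{if } f(D)\ge\Up(D),\\
\Lo(D) & \text{if } f(D)\le\Lo(D),\\
f(D) & \text{otherwise,}
\end{cases}
\]
where
\[
\Lo(D)=\max_{i\in D}\{g(D-x_i)-\Delta_i\},\qquad
\Up(D)=\min_{i\in D}\{g(D-x_i)+\Delta_i\}.
\]
\end{definition}

The first two cases could conflict if $\Lo(D)>\Up(D)$, so part of the task is to rule this out.

\subsection{Algorithmic Construction}

On input $D$, the algorithm \textsc{Preprocessing} of \cite{CD20} applies this rule to the subsets of $D$ in order of increasing size, stores the values, and returns $g(D)$.

\begin{theorem}[{\cite[Theorem~3.3]{CD20}}]\label{thm:main}
Let $f:\cD\to\R$ be any function that can be queried in time $T(n)$ on databases of at most $n$ entries. Its Sensitivity-Preprocessing Function $g$ is well defined, and $\Delta_i(g)\le\Delta_i$ for all $i$. For every $D=\{x_1,\dots,x_n\}\in\cD$, \textnormal{\textsc{Preprocessing}} computes $g(D)$ in time $O((T(n)+n)2^n)$, and
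\[
|f(D)-g(D)|\le E_f(D):=\max_{\sigma}\sum_{k=1}^n\max\bigl\{|f(D^\sigma_k)-f(D^\sigma_{k-1})|-\Delta_{\sigma(k)},\,0\bigr\}.
\]
Here $\sigma$ ranges over the permutations of $[n]$, and $D^\sigma_k=\{x_{\sigma(1)},\dots,x_{\sigma(k)}\}$.
\end{theorem}

\subsection{Correctness}

Define $g$ on all of $\cD$ by the unambiguous recursion
\begin{equation}\label{eq:rec}
g(D)=\max\bigl\{\Lo(D),\ \min\{\Up(D),f(D)\}\bigr\}.
\end{equation}

\begin{lemma}\label{lem:key}
For every $D\in\cD$:
\begin{enumerate}
\item[(a)] $\Lo(D)\le g(D)\le\Up(D)$;
\item[(b)] $g(D)\le f(S)-w(D\setminus S)$ for some $S\subseteq D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $G=g+w$. The two inequalities in (a) then read
\[
G(D-x_i)\ \le\ G(D)\ \le\ G(D-x_i)+2\Delta_i\qquad\text{for all } i\in D.
\]
The left one holds at every database by \eqref{eq:rec}, so $G$ is monotone under inclusion.

Let $S$ be a minimal subset of $D$ with $G(S)=G(D)$. Deleting any entry of $S$ strictly lowers $G$. This means that $g(S)>\Lo(S)$, so $g(S)=\min\{\Up(S),f(S)\}$ by \eqref{eq:rec}.

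From $g(S)\le\Up(S)$ and monotonicity we get, for every $i\in D$,
\[
G(D)=G(S)\le G(S-x_i)+2\Delta_i\le G(D-x_i)+2\Delta_i,
\]
where the first inequality is trivial if $i\notin S$. This proves (a). From $g(S)\le f(S)$ we get (b), because $G(D)=G(S)$ says that $g(D)=g(S)-w(D\setminus S)$.
\end{proof}

By (a), the interval $[\Lo(D),\Up(D)]$ is never empty. Hence \eqref{eq:rec} and Definition~\ref{def:spf} both select its point nearest to $f(D)$, and $g$ is the Sensitivity-Preprocessing Function of $f$.

\subsection{Error Bounds}

\begin{lemma}\label{lem:error}
For every $D\in\cD$,
\[
|f(D)-g(D)|\ \le\ \max_{S\subseteq D}\bigl\{|f(D)-f(S)|-w(D\setminus S)\bigr\}\ \le\ E_f(D).
\]
\end{lemma}

\begin{proof}
The nearest-point rule commutes with negation, so replacing $f$ by $-f$ replaces $g$ by $-g$. Lemma~\ref{lem:key}(b), applied to $f$ and to $-f$, therefore gives the first inequality. For the second, let $\sigma$ list the entries of $S$ first. By the triangle inequality,
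\[
|f(D)-f(S)|-w(D\setminus S)\le\sum_{k=|S|+1}^{|D|}\bigl(|f(D^\sigma_k)-f(D^\sigma_{k-1})|-\Delta_{\sigma(k)}\bigr)\le E_f(D).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We have seen that $g$ is well defined. Lemma~\ref{lem:key}(a) says that $|g(D)-g(D-x_i)|\le\Delta_i$ whenever $i\in D$, and Lemma~\ref{lem:error} gives the error bound. The algorithm makes one query and $O(n)$ other operations for each of the $2^n$ subsets of $D$.
\end{proof}

\section{Optimality}\label{sec:opt}

The middle expression in Lemma~\ref{lem:error} also controls how well any function with the required sensitivities can approximate $f$.

\begin{corollary}[{\cite[Lemma~4.2 and Corollary~4.4]{CD20}}]\label{cor:approx}
Let $\cD'\subseteq\cD$ be closed under taking subsets, and let $h:\cD'\to\R$ satisfy $\Delta_i(h)\le\Delta_i$ for all $i$. Then $\sup_{\cD'}|f-g|\le2\sup_{\cD'}|f-h|$.
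\end{corollary}

\begin{proof}
Put $\eta=\sup_{\cD'}|f-h|$. For $S\subseteq D\in\cD'$ we have
\[
|f(D)-f(S)|\le|h(D)-h(S)|+2\eta\le w(D\setminus S)+2\eta.
\]
Lemma~\ref{lem:error} now gives $|f(D)-g(D)|\le2\eta$.
\end{proof}

\section{Extension to Two Dimensions}\label{sec:2d}

For $f:\cD\to\R^2$, Cummings and Durfee set $g(\emptyset)=f(\emptyset)$ and let $g(D)$ be the point of
\[
K(D)=\bigcap_{i\in D}\{y\in\R^2:\|y-g(D-x_i)\|_1\le\Delta_i\}
\]
nearest to $f(D)$ in Euclidean distance. They show that $K(D)$ is non-empty using the fact that planar $\ell_1$ balls are rotated squares. That fact reduces their whole two-dimensional theorem to the scalar case.

\begin{corollary}[{\cite[Theorem~8.3]{CD20}}]\label{cor:2d}
This $g$ is well defined and satisfies the sensitivity, time and error bounds of Theorem~\ref{thm:main}, with $\|\cdot\|_1$ in place of $|\cdot|$.
\end{corollary}

\begin{proof}
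The linear map $R(a,b)=(a+b,a-b)$ satisfies $\|Ry\|_\infty=\|y\|_1$ and $\|Ry\|_2=\sqrt2\,\|y\|_2$. Write $Rf=(f_1,f_2)$, apply Theorem~\ref{thm:main} to obtain $g_1$ and $g_2$, and put $g=R^{-1}(g_1,g_2)$.

For this $g$, the set $RK(D)$ is the product of the two non-empty intervals used to define $g_1(D)$ and $g_2(D)$. Its point nearest to $Rf(D)$ is found coordinatewise, so it is $Rg(D)$. Thus $g$ obeys the required recursion, and two scalar runs compute it. Finally, $\Delta_i(g)=\max_j\Delta_i(g_j)\le\Delta_i$ and
\[
\|f(D)-g(D)\|_1=\max_{j}|f_j(D)-g_j(D)|\le\max_jE_{f_j}(D)\le E_f(D),
\]
since $|f_j(A)-f_j(B)|\le\|f(A)-f(B)\|_1$ for all $A,B\in\cD$.
\end{proof}

\end{document}
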